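# THE CONES THAT ADMIT THE MIN–MAX FORMULA FOR THE DIRECTIONAL DERIVATIVE OF THE OPTIMAL VALUE FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a closed convex cone $K$ with nonempty interior, and consider programs with affine constraints in $K$ that satisfy the Slater condition and an inf-compactness condition. We prove that the optimal value is directionally differentiable for every such program with a $C^1$ objective if and only if the dual cone is locally polyhedral at each nonzero point outside its extreme rays. The derivative is then given by the min–max formula. For hyperbolicity cones, the same condition is necessary and sufficient for the formula to hold for all such indefinite quadratic programs. Among symmetric cones, only the orthants and the Lorentz cones satisfy it.

*Mathematics Subject Classification.* 90C31, 90C20, 52A20.

*Key words and phrases.* Indefinite quadratic programming, conic constraint, optimal value function, directional derivative, local polyhedrality.

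## 1. Introduction

Formulas expressing the marginal value of a program through its Lagrange multipliers began in linear programming and extend to general convex programs (see [3, Chapter 4]). Without convexity, the natural min–max expression is in general only an upper bound [8], [14]. N. N. Tam [17] proved that it is exact for indefinite quadratic programming (QP) problems with linear inequality constraints, under a condition (G) on the perturbed solutions. Linear inequalities are constraints in the nonnegative orthant. We ask which cones can take the place of the orthant when no condition like (G) is imposed.

Let $K\subset R^m$ be a closed convex cone with nonempty interior. For $t\ge0$ consider the problem

$$
(1)\qquad \min f(x,t)\quad\text{subject to}\quad (A+tA^0)x-(b+tb^0)\in K,
$$

where $f\in C^1(R^n\times R)$, $A,A^0\in R^{m\times n}$ and $b,b^0\in R^m$. Denote its feasible set, solution set and optimal value by $\Delta(t)$, $Sol(t)$ and $\varphi(t)$. We work under two assumptions.

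(i) $Ax^0-b\in\operatorname{int}K$ for some $x^0\in R^n$.

(ii) For each $\alpha\in R$ there is $\varepsilon>0$ such that the union of the sets $\{x\in\Delta(t):f(x,t)\le\alpha\}$, $0\le t\le\varepsilon$, is bounded.

We call (1) a *QP problem* if $f(x,t)=(c+tc^0)^Tx+\frac12x^T(D+tD^0)x$ with $D,D^0$ symmetric. For QP problems we use the assumption of [17]:

(ii′) $v^TDv>0$ for every $v\ne0$ with $Av\in K$.

It implies (ii). Indeed, if $t_k\to0$, $x_k\in\Delta(t_k)$, $f(x_k,t_k)\le\alpha$ and $\|x_k\|\to\infty$, then any limit point $v$ of $x_k/\|x_k\|$ violates (ii′).

Put $K^*=\{\lambda:\lambda^Tw\ge0\text{ for all }w\in K\}$. For $x\in Sol(0)$ let

$$
\Lambda(x)=\{\lambda\in K^*:\ A^T\lambda=\nabla_xf(x,0),\ \lambda^T(Ax-b)=0\},
$$
$$
\ell(x,\lambda)=\partial_tf(x,0)+\lambda^T(b^0-A^0x).
$$

Let $\varphi^+$ and $\varphi^-$ be the upper and lower limits of $(\varphi(t)-\varphi(0))/t$ as $t\downarrow0$. We call $\varphi$ *directionally differentiable* if $\varphi^+=\varphi^-$. The *min–max formula* is

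$$
(2)\qquad \varphi^-=\varphi^+=\inf_{x\in Sol(0)}\ \max_{\lambda\in\Lambda(x)}\ell(x,\lambda).
$$

In [17], formula (2) is proved for QP problems with $K=R^m_+$ under (i), (ii′) and

(G) $\liminf_k t_k^{-1}(x_k-\bar x)^TD(x_k-\bar x)\ge0$ whenever $t_k\downarrow0$, $x_k\in Sol(t_k)$ and $x_k\to\bar x\in Sol(0)$.

Other sufficient conditions include uniqueness of multipliers [8], [14], [2], constant rank [11], and second-order or stability conditions on the solutions [1], [16], [3]. It is also known that curvature of the constraints, together with nonunique multipliers, can make the derivative smaller than (2) predicts [7], [3, Chapter 4]. These results concern individual problems. To our knowledge, the cones for which (2) always holds have not been determined.

We show that the answer is the following condition (P): *$K^*$ is locally polyhedral at each nonzero point outside its extreme rays.*

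- Under (P), formula (2) holds for every problem satisfying (i) and (ii). Otherwise there is such a problem for which $\varphi$ is not even directionally differentiable (Theorem 4.2).
- If $K$ is a hyperbolicity cone, for instance a spectrahedral cone, and (P) fails, then (2) fails for a QP problem in two variables satisfying (i) and (ii′) (Theorem 4.3).

Thus one Lorentz cone or one exponential cone may replace the orthant, but the formula can fail once a single linear inequality is added to either. For the orthant itself, (G) may be omitted. We do not characterize the validity of (2) for QP problems over arbitrary cones; Example 4.2 shows that it is strictly weaker than (P).

We use the following notation. For $y\in K$, let $N(y)=K^*\cap y^\perp$. The cone of feasible directions at $y$ is $K+Ry$, and its closure is the tangent cone $T(y)=N(y)^*$. A convex set is *polyhedral at* one of its points if it coincides with a polyhedron near that point. Since $\operatorname{int}K\neq\emptyset$, the cone $K^*$ is pointed.

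Section 2 contains four lemmas. Section 3 studies condition (P). The main theorems, and examples comparing them with [17], are in Section 4.

## 2. Lemmas

The first three lemmas are known (see [14] and [3, Chapter 4]). We include the short proofs for affine constraints.

**Lemma 2.1.** *Let $y_k\in K$, $y_k\to y$, $w_k\to w\in\operatorname{int}T(y)$ and $t_k\downarrow0$. Then $y_k+t_kw_k\in K$ for large $k$.*

*Proof.* Since $\operatorname{int}T(y)=\operatorname{int}K+Ry$, we have $w+\alpha y\in\operatorname{int}K$ for some $\alpha\ge0$. Now write $y_k+t_kw_k=(1-\alpha t_k)y_k+t_k(w_k+\alpha y_k)$. □

**Lemma 2.2.** *Assume (i). Let $\bar x\in Sol(0)$, $y=A\bar x-b$ and $g=\nabla_xf(\bar x,0)$. Then $\Lambda(\bar x)$ is nonempty, convex and compact, and any two distinct elements of it are linearly independent. For every $\beta\in R^m$,*

$$
(3)\qquad \inf\{g^Tv:\ Av-\beta\in\operatorname{int}T(y)\}=\max_{\lambda\in\Lambda(\bar x)}\lambda^T\beta .
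$$

*Proof.* Denote the left side by $p(\beta)$. As $A(x^0-\bar x)\in\operatorname{int}T(y)$, we have $p<+\infty$. If $Av\in\operatorname{int}T(y)$, then $\bar x+\varepsilon v\in\Delta(0)$ for small $\varepsilon>0$, so $g^Tv\ge0$. Hence $p(\beta)+p(-\beta)\ge0$, and $p$ is a finite sublinear function. It is therefore the support function of the nonempty compact convex set

$$
\{\lambda:\ \lambda^T(Av-w)\le g^Tv\ \text{ for all }v\in R^n,\ w\in\operatorname{int}T(y)\}=\Lambda(\bar x).
$$

The function $\lambda\mapsto\lambda^T(Ax^0-b)$ is positive on $K^*\setminus\{0\}$ and equals $g^T(x^0-\bar x)$ on $\Lambda(\bar x)$. So two distinct multipliers cannot lie on one ray of the pointed cone $K^*$. □

**Lemma 2.3.** *Assume (i) and (ii). Then the sets $Sol(t)$ are nonempty and uniformly bounded for small $t\ge0$, and $\varphi^+$ does not exceed the right side of (2). If $t_k\downarrow0$, $x_k\in Sol(t_k)$ and $x_k\to\bar x$, then $\bar x\in Sol(0)$ and*

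$$
(4)\qquad \liminf_{k\to\infty}\frac{\varphi(t_k)-\varphi(0)}{t_k}\ge\min_{\lambda\in\Lambda(\bar x)}\ell(\bar x,\lambda).
$$

*Proof.* For small $t$ we have $x^0\in\Delta(t)$, so the first assertion follows from (ii).

Let $\bar x\in Sol(0)$ and $\beta=b^0-A^0\bar x$, and let $y,g$ be as in Lemma 2.2. If $Av-\beta\in\operatorname{int}T(y)$, Lemma 2.1 gives $\bar x+tv\in\Delta(t)$ for small $t$. Thus $\varphi^+\le\partial_tf(\bar x,0)+g^Tv$, and (3) yields the upper bound. In particular $\limsup_{t\downarrow0}\varphi(t)\le\varphi(0)$, so limits of perturbed solutions belong to $Sol(0)$.

Now let $x_k\to\bar x$ be as in the statement, and put

$$
(5)\qquad \beta_k=b^0-A^0x_k,\qquad y_k=Ax_k-b-t_k\beta_k\in K .
$$

If $Av+\beta\in\operatorname{int}T(y)$, then $A(x_k+t_kv)-b=y_k+t_k(Av+\beta_k)\in K$ for large $k$. Hence

$$
\varphi(0)\le f(x_k+t_kv,0)=\varphi(t_k)+t_k\big(g^Tv-\partial_tf(\bar x,0)\big)+o(t_k).
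$$

Applying (3) to $-\beta$ gives (4). □

We shall use the following fact twice.

$(*)$ *A pointed closed convex cone that is polyhedral at each of its nonzero points is polyhedral.*

Indeed, near a nonzero point $y$ the cone coincides with its tangent cone, which contains the line $Ry$. So no extreme ray other than $R_+y$ passes near $y$. By compactness there are only finitely many extreme rays.

For $\lambda=0$, the next lemma is a polyhedrality criterion going back to Klee [13]. The inequality in (b) is a weak sharp minimum property in the sense of [4].

**Lemma 2.4.** *Let $K$ be any closed convex cone, $\lambda\in K^*$ and $F=K\cap\lambda^\perp$. The following are equivalent.*

(a) *$T(y)\cap\lambda^\perp=F+Ry$ for every $y\in F$.*

(b) *$F$ is polyhedral, and there is $C>0$ such that $\operatorname{dist}(w,F)\le C\lambda^Tw$ for all $w\in K$.*

(c) *$K^*$ is polyhedral at $\lambda$.*

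*Proof.* (a)⇒(b). We use induction on the codimension of $L=K\cap(-K)$. Note that $L\subset F$. If $K=L$, there is nothing to prove.

Let $y\in F\setminus L$. The cone $K_y=T(y)$ has a larger lineality space than $K$. By (a), its intersection with $\lambda^\perp$ is $F_y=F+Ry$. We claim that $K_y$ also satisfies (a). Take $y'=w+\alpha y\in F_y$ with $w\in F$, and put $\hat y=w+y\in F$. Since $-y=w-\hat y$ and $-w=y-\hat y$, we have

$$
K+R\hat y=K+Ry+Ry',\qquad F+R\hat y=F_y+Ry'.
$$

So the tangent cone to $K_y$ at $y'$ is $T(\hat y)$, and its intersection with $\lambda^\perp$ is $F_y+Ry'$. This proves the claim.

By induction, $F_y$ is polyhedral and $\operatorname{dist}(w,F_y)\le C_y\lambda^Tw$ on $K_y\supset K$. Choose generators $w_1,\dots,w_r$ of $F_y$, scaled so that $y+w_i\in F$. The set $y+\operatorname{conv}\{0,w_1,\dots,w_r\}$ is contained in $F$ and is a neighborhood of $y$ in $F_y$. Thus $F$ and $F_y$ coincide near $y$, and the inequality in (b) holds, with constant $C_y$, for $w\in K$ near $y$.

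Near a point of $K\setminus F$ such an inequality is obvious. Compactness of the unit sphere of $L^\perp$, homogeneity and invariance under $L$ now give one constant on all of $K$. Finally, $F\cap L^\perp$ is polyhedral by $(*)$, and hence so is $F$.

(b)⇒(a). Only the inclusion $\subset$ needs proof. Let $d\in T(y)\cap\lambda^\perp$. Choose $d_k\to d$ and $\varepsilon_k>0$ with $y+\varepsilon_kd_k\in K$. Then $\operatorname{dist}(d_k,F+Ry)\le C\lambda^Td_k\to0$, and the polyhedral cone $F+Ry$ is closed.

(b)⇔(c). The tangent cone to $K^*$ at $\lambda$ is $F^*$, and

$$
\operatorname{dist}(w,F)=\max\{-\mu^Tw:\ \mu\in F^*,\ \|\mu\|\le1\}.
$$

So the inequality in (b) says that $\lambda+\mu/C\in K^*$ for all such $\mu$. It therefore holds for some $C$ exactly when $K^*$ coincides with $\lambda+F^*$ near $\lambda$. It remains to note that $F$ is polyhedral if and only if $F^*$ is. □

## 3. Condition (P)

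Call $\lambda\in K^*$ *decomposable* if it is the sum of two linearly independent elements of $K^*$. These are precisely the nonzero points of $K^*$ outside its extreme rays. Our condition reads:

(P) *$K^*$ is polyhedral at every decomposable point.*

A direction $d\in T(y)$ is *radial* if $d\in K+Ry$. It is *singular* if $N(y)\cap d^\perp$ contains two linearly independent vectors.

**Theorem 3.1.** *Condition (P) holds if and only if, at every $y\in K$, every singular tangent direction is radial.*

*Proof.* Let $\lambda=\lambda_1+\lambda_2$ with $\lambda_1,\lambda_2\in K^*$ linearly independent. If $y\in K\cap\lambda^\perp$ and $d\in T(y)\cap\lambda^\perp$, then $\lambda_1,\lambda_2\in N(y)\cap d^\perp$, so $d$ is singular. Conversely, every singular direction arises in this way. Hence all singular directions are radial exactly when statement (a) of Lemma 2.4 holds for all decomposable $\lambda$. □

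**Proposition 3.1.**

(a) *Condition (P) holds if $K$ is polyhedral, or if $m\le3$, or if $\dim N(y)\le1$ for all nonzero $y\in K$.*

(b) *Let $K=K_1\times K_2$, where neither factor is a whole space. Then (P) holds if and only if both factors are polyhedral.*

(c) *A symmetric cone satisfies (P) if and only if it is linearly isomorphic to an orthant or to a Lorentz cone.*

*Proof.* (a) The polyhedral case is clear. If $m\le3$, a decomposable point lies in the interior of $K^*$ or in the relative interior of a two-dimensional face. Near it, $K^*$ is a space, a half-space or a plane. In the last case of (a), singular directions occur only at $y=0$, where all tangent directions are radial.

(b) If $\lambda_i\in K_i^*\setminus\{0\}$, then $(\lambda_1,\lambda_2)$ is decomposable. So (P) makes each $K_i^*$ polyhedral at all its nonzero points, and $(*)$ applies. The converse follows from (a).

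(c) We use the structure theory in [5]. By (b), a reducible symmetric cone satisfies (P) only if it is polyhedral, that is, an orthant. The irreducible cones of rank at most two are the half-line and the Lorentz cones, which are covered by (a).

Suppose $K$ is irreducible of rank $r\ge3$. Take a Jordan frame $c_1,\dots,c_r$ with Peirce spaces $V_{ij}$. Put $y=c_3+\dots+c_r$ and choose $0\neq d\in V_{13}$. Then $c_1,c_2\in N(y)\subset V_{11}+V_{12}+V_{22}\subset d^\perp$, so $d$ is a singular tangent direction. If $y+\varepsilon d\in K$, this point is orthogonal to $c_1+c_2$ and so lies in $\sum_{i,j\ge3}V_{ij}$. This forces $\varepsilon=0$, so $d$ is not radial. □

**Remark 3.1.** The cone of positive semidefinite $3\times3$ matrices with equal diagonal entries is four-dimensional, nonpolyhedral and nonsmooth, and it satisfies (P). Indeed, at a matrix of rank at least two we have $\dim N(y)\le1$. At $y=uu^T\ne0$, a singular direction has zero compression to $u^\perp$, so it has the form $uv^T+vu^T$. Equality of the diagonal entries then makes $v$ a multiple of $u$, and the direction is radial.

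We next measure how a nonradial direction $d\in T(y)$ leaves $K$. For $e\in\operatorname{int}K$, the set $B_e=\{\lambda\in K^*:\lambda^Te=1\}$ is a compact base of $K^*$. Put

$$
(6)\qquad h_e(s)=\min\{z:\ y+sd+ze\in K\}=\max_{\lambda\in B_e}\big[-\lambda^T(y+sd)\big].
$$

This function is convex, positive for $s>0$, and zero at $0$. Its right derivative at $0$ is $\max\{-\lambda^Td:\lambda\in B_e\cap N(y)\}\le0$, and must therefore be zero. Thus $h_e\ge0$ on $R$, $h_e$ is nondecreasing on $R_+$, and $h_e(s)=o(s)$ as $s\downarrow0$. For $s>0$, rescaling $\lambda$ in (6) gives

$$
(7)\qquad 1/h_e(s)=\min\{\lambda^Te:\ \lambda\in K^*,\ \lambda^T(y+sd)=-1\}.
$$

In particular, $1/h_e(s)$ is concave and positively homogeneous as a function of $e$.

We call the nonradial direction $d$ *parabolic* if, for every $e\in\operatorname{int}K$,

$$
\kappa(e):=\lim_{s\downarrow0}\frac{h_e(s)}{s^2}\ \text{ exists in }(0,\infty),\qquad \liminf_{s\uparrow0}\frac{h_e(s)}{s^2}\ge\kappa(e).
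$$

Recall that a homogeneous polynomial $p$ is *hyperbolic* with respect to $e$ if $p(e)\ne0$ and $z\mapsto p(u+ze)$ has only real zeros for each $u$. Its *hyperbolicity cone* consists of the $u$ for which these zeros are all nonpositive. Any interior point of this cone may replace $e$ without changing the cone [6]. Spectrahedral cones with nonempty interior and symmetric cones are hyperbolicity cones.

**Proposition 3.2.**

(a) *In a hyperbolicity cone, every nonradial tangent direction is parabolic.*

(b) *Let $K=K_1\times K_2$, where $K_2$ is not a whole space. Suppose that near some point the boundary of $K_1$ is a $C^2$ hypersurface with nonzero second fundamental form. Then $K$ has a singular parabolic direction. The hypothesis on $K_1$ holds whenever $K_1$ is semialgebraic and not polyhedral.*

*Proof.* (a) Fix $y,d,e$. The Helton–Vinnikov theorem [9], [15] states that a form in three variables $(z,\alpha,s)$ which is hyperbolic with respect to $(1,0,0)$, and equals $1$ there, is $\det(zI+\alpha Y+sW)$ for some real symmetric matrices $Y,W$. Apply it to $p(ze+\alpha y+sd)/p(e)$. Then $Y$ is positive semidefinite, and $-h_e(s)$ is the least eigenvalue of $Y+sW$.

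By Rellich's theorem [12, Chapter II, §6], the eigenvalues and orthonormal eigenvectors of $Y+sW$ can be chosen analytic in $s$. One branch $\eta(s)$ equals $-h_e(s)$ for small $s>0$, and $h_e\ge-\eta$ on both sides of $0$. Write

$$
\eta(s)=-\kappa s^2+O(s^3),\qquad u(s)=u_0+su_1+s^2u_2+\cdots,
$$

where $u(s)$ is the corresponding unit eigenvector. It suffices to show that $\kappa>0$. Comparing coefficients gives

$$
Yu_0=0,\qquad Yu_1+Wu_0=0,\qquad Yu_2+Wu_1=-\kappa u_0 .
$$

Hence $\kappa=u_1^TYu_1\ge0$. If $\kappa=0$, then $Yu_1=0$ and $Wu_0=0$, so $u_0\in\ker(Y+sW)$ for all $s$. For small $s>0$ we have $\eta(s)\ne0$, so $u(s)\perp u_0$. This contradicts $u(s)\to u_0$.

(b) Let $y_1$ be the given point, $\lambda_1$ an inner normal there, and $d_1\perp\lambda_1$ a direction of nonzero curvature. Put $y=(y_1,0)$ and $d=(d_1,0)$. For $e=(e_1,e_2)\in\operatorname{int}K$, the function $h_e$ equals the function $h_{e_1}$ of $K_1$. By the implicit function theorem it is $C^2$ near $0$, with $h_e''(0)>0$. So $d$ is parabolic. It is singular because $N(y)\cap d^\perp$ contains $(\lambda_1,0)$ and $\{0\}\times K_2^*$.

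If $K_1$ is semialgebraic, a dense part of its boundary is a finite union of connected $C^2$ hypersurfaces. If all their second fundamental forms vanish, the boundary lies in finitely many supporting hyperplanes, and $K_1$ is polyhedral. □

## 4. Directional differentiability of $\varphi(\cdot)$ over a given cone

We begin with a sufficient condition for an individual problem. It requires neither isolated solutions nor any rate of convergence of the perturbed solutions.

**Theorem 4.1.** *Assume (i) and (ii). Suppose that for each $\bar x\in Sol(0)$, either $\Lambda(\bar x)$ is a singleton or $K^*$ is polyhedral at some point of $\Lambda(\bar x)$. Then (2) holds.*

*Proof.* Choose $t_k\downarrow0$ along which the difference quotients tend to $\varphi^-$. By Lemma 2.3, we may assume that $x_k\in Sol(t_k)$ and $x_k\to\bar x\in Sol(0)$. By the upper bound in that lemma, it suffices to prove

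$$
(8)\qquad \varphi^-\ge\ell(\bar x,\lambda')\quad\text{for every }\lambda'\in\Lambda(\bar x).
$$

If $\Lambda(\bar x)$ is a singleton, this is (4).

Otherwise let $K^*$ be polyhedral at $\lambda\in\Lambda(\bar x)$, and put $F=K\cap\lambda^\perp$. Let $g=\nabla_xf(\bar x,0)$, use the notation (5), and put $r_k=(\lambda')^Ty_k\ge0$. Since $A^T\lambda=A^T\lambda'=g$ and both multipliers are orthogonal to $A\bar x-b$, we have

$$
(9)\qquad g^T(x_k-\bar x)=r_k+t_k(\lambda')^T\beta_k=\lambda^Ty_k+t_k\lambda^T\beta_k .
$$

Thus $\lambda^Ty_k=r_k+O(t_k)$. By Lemma 2.4, $F$ is polyhedral and $\operatorname{dist}(Ax_k-b,F)=O(r_k+t_k)$.

The polyhedron $\Pi=\{x:Ax-b\in F\}$ contains $\bar x$. Let $p_k$ be the point of $\Pi$ nearest to $x_k$. Then $p_k\to\bar x$, and Hoffman's error bound for linear inequalities [10] gives

$$
\|x_k-p_k\|=O(r_k+t_k).
$$

Since $\Pi\subset\Delta(0)$, we have $f(p_k,0)\ge\varphi(0)$. Also $g^T(p_k-\bar x)=\lambda^TA(p_k-\bar x)=0$. The mean value theorem and (9) now yield

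$$
\begin{aligned}
\varphi(t_k)-\varphi(0)&\ge f(x_k,t_k)-f(p_k,0)\\
&=g^T(x_k-p_k)+t_k\partial_tf(\bar x,0)+o(r_k+t_k)\\
&=r_k+t_k\ell(\bar x,\lambda')+o(r_k+t_k).
\end{aligned}
$$

As $r_k\ge0$, this proves (8). □

**Theorem 4.2.** *For a closed convex cone $K$ with nonempty interior, the following are equivalent.*

(a) *$K$ satisfies (P).*

(b) *Formula (2) holds for every problem (1) satisfying (i) and (ii).*

(c) *$\varphi$ is directionally differentiable for every problem (1) satisfying (i) and (ii).*

*If (P) fails, then (c) already fails for a problem in two variables in which only $b$ is perturbed and $Sol(0)$ is a singleton.*

*Proof.* Assume (P). If $\Lambda(\bar x)$ has two distinct elements, then by Lemma 2.2 their midpoint is a decomposable multiplier. So Theorem 4.1 gives (b). Clearly (b) implies (c).

Suppose now that (P) fails. By Theorem 3.1, there is a singular nonradial direction $d$ at some $y\in K$. We construct a counterexample to (c) in three steps.

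1) *The constraint.* For $e\in\operatorname{int}K$ and $\beta\in R^m$, consider the constraint on $x=(s,z)\in R^2$

$$
(10)\qquad y+sd+ze-t\beta\in K .
$$

It satisfies (i) with $x^0=(0,1)$. It is equivalent to $z\ge H(t,s)$, where

$$
H(t,s)=\max_{\lambda\in B_e}\big[-\lambda^T(y+sd)+t\lambda^T\beta\big].
$$

Put

$$
\Lambda_e=B_e\cap N(y)\cap d^\perp,\qquad a=\max_{\lambda\in\Lambda_e}\lambda^T\beta .
$$

Since $d$ is singular, $\Lambda_e$ has at least two elements. Consequently,

$$
(11)\qquad\text{for each }\mu\in R^m\text{ one can choose }\beta\text{ and }a'\text{ with }\mu^T\beta<a'<a .
$$

Indeed, take $\beta=\lambda-\mu$ with $\lambda\in\Lambda_e\setminus\{\mu\}$. Writing $h=h_e$ and $M_0=\max_{\lambda\in B_e}|\lambda^T\beta|$, we also have

$$
(12)\qquad H(t,s)\ge at,\qquad H(t,s)\ge h(s)-M_0t\qquad(t\ge0,\ s\in R).
$$

A finite concave function on an open set is differentiable almost everywhere. So we can fix $e$ at which the function (7) is differentiable for every $s\in\{1,\frac12,\frac13,\dots\}$. Minimizers in (7) are supergradients. Hence, for each of these $s$, the maximum in (6) is attained at a unique point $\mu(s)\in B_e$.

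Let $\mu$ be a limit point of these maximizers as $s\to0$, and choose $\beta,a'$ by (11). By Danskin's formula, the right derivative of $H(\cdot,s)$ at $0$ is $\mu(s)^T\beta$. Thus there are arbitrarily small $s\in(0,1]$ such that

$$
(13)\qquad H(t,s)\le h(s)+a't\quad\text{for all sufficiently small }t>0 .
$$

2) *The objective.* We choose numbers $s_j,t_j,\varepsilon_j>0$ inductively, starting from any $s_1\in(0,1]$ satisfying (13). Given $s_j$, choose $t_j\le h(s_j/2)$ for which the inequality in (13) holds at $(t_j,s_j)$, and put $\varepsilon_j=t_j/j$. Then choose $s_{j+1}$ satisfying (13) with

$$
s_{j+1}<s_j/4,\qquad h(2s_{j+1})\le\varepsilon_j/j^2 .
$$

The sequence $\varepsilon_j$ is nonincreasing, and the intervals $J_j=[s_j/2,2s_j]$ are disjoint.

Let $l_j$ be an affine minorant of $h$ with $l_j(s_j)=h(s_j)$. Take a smooth function $\chi$ supported in $[\frac12,2]$, with $0\le\chi\le1$ and $\chi(1)=1$. Define

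$$
\psi(s)=\sum_j\chi(s/s_j)\,\big(l_j(s)-\varepsilon_j\big).
$$

The slope of $l_j$ lies in $[0,h(2s_j)/s_j]$, and $h(s)=o(s)$ as $s\downarrow0$. Hence $\psi=o(s_j)$ and $\psi'=o(1)$ uniformly on $J_j$. It follows that $\psi\in C^1(R)$ and $\psi(0)=\psi'(0)=0$.

On $J_j$ we have $l_j\le h$ and $\varepsilon_j\le h\le h(2s_j)$. Therefore

$$
(14)\qquad h-\psi\ge\varepsilon_j\ \text{ and }\ \psi\le h(2s_j)\ \text{ on }J_j,\qquad h(s_j)-\psi(s_j)=\varepsilon_j .
$$

Minimize the $C^1$ function

$$
f(s,z)=z-\psi(s)+\operatorname{dist}(s,[0,2])^2
$$

subject to (10). Condition (ii) holds because $z\ge at$ on $\Delta(t)$ and $\psi$ is bounded. By (14) and the properties of $h$, the function $f$ is positive on $\Delta(0)\setminus\{0\}$. So $Sol(0)=\{0\}$ and $\varphi(0)=0$.

3) *Two different limits.* By (13) and (14),

$$
\varphi(t_j)\le H(t_j,s_j)-\psi(s_j)\le(a'+1/j)\,t_j .
$$

Thus $\varphi^-\le a'$.

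Next let $t=\varepsilon_j/j$. If $s\in J_i$ with $i\le j$, then (12) and (14) give

$$
H(t,s)-\psi(s)\ge\varepsilon_j-M_0t=(j-M_0)t .
$$

For all other $s$ we have $\psi(s)\le h(2s_{j+1})\le t/j$, and so $H(t,s)-\psi(s)\ge(a-1/j)t$. Hence $\varphi(t)\ge(a-1/j)t$ for large $j$. We conclude that $\varphi^+\ge a>a'\ge\varphi^-$. □

When the singular direction is parabolic, a quadratic objective is enough to refute the formula.

**Theorem 4.3.** *If $K$ has a singular parabolic direction, then $\varphi^+$ is strictly smaller than the right side of (2) for some QP problem satisfying (i) and (ii′). This problem has two variables, only $b$ is perturbed, and $Sol(0)$ is a singleton.*

*In particular, if $K$ is a hyperbolicity cone, then (2) holds for all QP problems satisfying (i) and (ii′) if and only if $K$ satisfies (P).*

*Proof.* Let $d$ be singular and parabolic at $y$. We again use the constraint (10) and the notation $\Lambda_e$, $a$.

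By (7), the function $\gamma(e)=1/\kappa(e)$ is finite, concave and positively homogeneous on $\operatorname{int}K$. Fix a point $e$ where it is differentiable. Put $\kappa=\kappa(e)$ and $\mu=\kappa\nabla\gamma(e)$. Homogeneity gives

$$
\gamma(\kappa e)=1,\qquad\nabla\gamma(\kappa e)=\mu/\kappa,\qquad\mu^Te=1 .
$$

Choose $\beta,a'$ by (11). For small $\xi>0$, the point $w=\kappa e+\xi(a'e-\beta)$ lies in $\operatorname{int}K$ and

$$
\gamma(w)=1+\xi(a'-\mu^T\beta)/\kappa+o(\xi)>1 .
$$

Fix such a $\xi$. Then $\kappa(w)<1$, so $y+sd+s^2w\in K$ for all small $s>0$. In other words,

$$
(15)\qquad \big(s,(\kappa+\xi a')s^2\big)\in\Delta(\xi s^2).
$$

Choose $0<\kappa_1<\kappa_2<\kappa$ with $a'':=a'+(\kappa-\kappa_1)/\xi<a$. There is $\delta>0$ such that $h_e(s)\ge\kappa_2s^2$ for $|s|\le\delta$. By convexity, $h_e(s)\ge\kappa_2\delta|s|$ for $|s|\ge\delta$. Take $M$ with $M(\kappa_2\delta)^2>\kappa_1$, and let

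$$
f(s,z)=z-\kappa_1s^2+Mz^2 .
$$

The two lower bounds for $h_e$ show that $f>0$ on $\Delta(0)\setminus\{0\}$. If $sd+ze\in K$, then $(s,z)$ is a recession direction of $\Delta(0)$, so $z\ge\kappa_2\delta|s|$. This gives (ii′).

Thus $Sol(0)=\{0\}$, $\varphi(0)=0$ and $\Lambda(0)=\Lambda_e$, and the right side of (2) equals $a$. But (15) gives $\varphi(t)\le a''t+O(t^2)$, so $\varphi^+\le a''<a$.

The last assertion follows from Theorem 4.2, Theorem 3.1 and Proposition 3.2(a). □

Combining Theorems 4.2 and 4.3 with Propositions 3.1 and 3.2, we obtain the following.

**Corollary 4.1.** *Consider the statement that (2) holds for all QP problems over $K$ satisfying (i) and (ii′).*

(a) *It is true if $m\le3$, and for all $p$-norm cones, $1\le p\le\infty$.*

(b) *For a symmetric cone, it is true exactly when the cone is isomorphic to an orthant or a Lorentz cone. In particular, it is false for the cone of positive semidefinite matrices of any order at least three.*

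(c) *For a product of two semialgebraic cones, neither a whole space, it is true exactly when both are polyhedral.*

The exponential cone is three-dimensional and has curved $C^2$ boundary points. So the statement is true for it and, by Proposition 3.2(b), false for its product with $R_+$.

We now compare these results with the conditions in [17].

**Example 4.1.** Let $Q=\{(p,q,r):p,q\ge0,\ pq\ge r^2\}$, which is isomorphic to a Lorentz cone.

First, minimize $z-s^2+z^2-ts$ subject to $(z,1,s)\in Q$. Conditions (i) and (ii′) hold. The solution is $x_t=(s_t,s_t^2)$ with $s_t=(t/4)^{1/3}$, so $x_t^TDx_t/t\to-\infty$. Thus (G) fails, although (2) holds by Corollary 4.1(a).

Next, take $K=Q\times R_+$ and minimize $z-s^2+z^2$ subject to

$$
(z+t,\tfrac12,s)\in Q,\qquad z\ge0 .
$$

Again (i) and (ii′) hold. The solutions are $(\pm\sqrt{t/2},0)$, and $\varphi(t)=-t/2$. The multipliers at the origin are $(\alpha,0,0,1-\alpha)$ with $0\le\alpha\le1$, and $\ell=-\alpha$. So the right side of (2) is $0$, and the formula fails.

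In the second problem $\|x_t\|^2=O(t)$, which is condition (H3) of [16] as stated in [17], but (G) fails. Hence the implication (H3)⇒(G) of [17, Proposition 4.3] does not extend to general cones.

Our last example shows that hyperbolicity cannot be dropped from the second assertion of Theorem 4.3, even for semialgebraic cones.

**Example 4.2.** Let $K=\{r(1,p):r\ge0,\ p\in S\}\subset R^4$, where

$$
S=\{(p_1,p_2,p_3):\ (p_1^2+|p_2|^3)^{1/2}\le p_3-p_3^2\}.
$$

The convex body $S$ is smooth except at $(0,0,0)$ and $(0,0,1)$. These two points are exchanged by the symmetry $p_3\mapsto1-p_3$. At $d_0=(1,0,0,0)$, the cone $N(d_0)$ is generated by $(0,\pm1,0,1)$. The direction $(0,0,1,0)$ is singular and not radial at $d_0$, so (P) fails.

Nevertheless, (2) holds for every QP problem over $K$ satisfying (i) and (ii′). We verify (8), using the notation of that proof. We may assume that $\Lambda(\bar x)$ contains a decomposable $\lambda\notin\operatorname{int}K^*$, since otherwise the proof of Theorem 4.1 applies. Up to the symmetry, $\lambda$ is a positive multiple of $(0,\alpha,0,1)$ with $|\alpha|<1$.

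On $S$ we have $|p_1|\le p_3$ and $\|p\|\le3p_3^{2/3}$. Hence

$$
\operatorname{dist}(w,Rd_0)=O\big((\lambda^Tw)^{2/3}\big)
$$

on bounded subsets of $K$. In particular, $A\bar x-b\in Rd_0$.

Put $u_k=x_k-\bar x$ and $V=\{v:Av\in Rd_0\}$. By (5) and (9), $\operatorname{dist}(u_k,V)^2=o(r_k+t_k)$. For $v\in V$, one of $\pm Av$ lies in $K$, so (ii′) makes $D$ positive definite on $V$. Therefore $u^TDu\ge-C\operatorname{dist}(u,V)^2$ for some constant $C$ and all $u$. Using (9) once more, we get

$$
\begin{aligned}
\varphi(t_k)-\varphi(0)&=g^Tu_k+\tfrac12u_k^TDu_k+t_k\partial_tf(\bar x,0)+o(t_k)\\
&\ge r_k+t_k\ell(\bar x,\lambda')-o(r_k+t_k).
\end{aligned}
$$

This proves (8).
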